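# The Instance-Dependent Convergence Rate of UCT

Claude

*Autonomous unpublished manuscript*

**Abstract.** UCT is the standard algorithm for Monte Carlo tree search, but it has remained open which stochastic planning problems it solves quickly. We determine its convergence rate separately for each finite-horizon Markov decision process without ties. A backward recursion assigns every suboptimal policy an integer $k$ and a constant $\kappa$. If rewards can be arbitrarily close to zero and the exploration constant is $c$, then UCT spends a fixed fraction of $n$ simulations on that policy with probability $(\log^{(k-1)}n)^{-c\kappa+o(1)}$, where $\log^{(j)}$ is the $j$-fold logarithm. This gives exact exponents for the error probability and the bias, and necessary and sufficient conditions for fast convergence. In particular, the probability of recommending a wrong action decays polynomially if and only if the best action, followed by the worst possible play, beats every other action followed by the best possible play. For arbitrary bounded rewards and for polynomial bonuses, we determine the logarithm of the tail probability up to constant factors whenever its decay is slower than exponential.

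## 1. Introduction

The UCT algorithm of Kocsis and Szepesvári (2006) plans in a Markov decision process (MDP) by running an upper confidence bound (UCB) rule at every state of a search tree. After $n$ simulations, it recommends an action at the root and reports its average return as an estimate of the optimal value. The original analysis states that the recommendation is wrong with polynomially small probability, and that the estimate has bias $O(\log n/n)$. Shah, Xie and Xu (2022) identified an error in that analysis and proved guarantees for a different bonus. Chang (2025) subsequently asked for a characterization of the conditions under which UCT works well on general stochastic MDPs.

A worst-case bound cannot answer this question, because it does not distinguish one MDP from another. In this paper, we answer the asymptotic form of the question by computing the rate for a *given* MDP, with stochastic transitions and any finite depth $D$.

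Each simulation of UCT follows some policy. Let $N_\pi(n)$ be the number of the first $n$ simulations that follow $\pi$. Under two assumptions stated in Section 2, our main result, Theorem 1, shows that every suboptimal policy satisfies
$$
\mathbb P\big(N_\pi(n)>x\big)=\big(\log^{(k(\pi)-1)}x\big)^{-c\,\kappa(\pi)+o(1)}
$$
for $\log n\ll x\le(1-\gamma)n$. Here $\log^{(0)}x=x$. We call $k(\pi)\in\{1,\dots,D\}$ the *order* of the policy and $\kappa(\pi)$ its *exponent*. Both are explicit and depend only on the MDP. Tuning $c$ therefore changes the power but never the number of logarithms.

Two characterizations follow. Theorem 2 gives the rate for the recommended action. That rate is polynomial exactly when the best action remains best however badly it is followed up. Theorem 3 gives the rate for the bias. For $c>D^2/2$, the bias is either $O(\log n/n)$ or at least a negative power of $\log n$. A test involving only the best and worst value functions decides which case holds.

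The same recursion describes typical instances. On a random tree with branching factor $K$, the largest order is typically at least about $(1-1/K)D$ (Proposition 1).

Section 2 introduces the model, and Section 3 states the main result. Section 4 derives the consequences above. Section 5 treats general reward supports and bonuses. All proofs are in Appendices A–C.

### 1.1. Related Work

Coquelin and Munos (2007) and Orseau and Munos (2024) construct deterministic trees on which UCT has an initial phase whose length is a tower of exponentials in the depth. They use the fact that a neglected child receives only logarithmically many of its parent's visits, and so do we. Their results concern the transient on particular trees, while ours concern the limit $n\to\infty$ on a general stochastic tree.

Auger, Couëtoux and Teytaud (2013), Shah, Xie and Xu (2022), and Dam, Maillard and Kaufmann (2024) prove upper bounds for variants with polynomial bonuses. Chang (2025) compares such a variant with UCB applied to the set of policies. We adopt his view of tree search as generating a sequence of policies, and his use of the bias as a performance criterion.

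For a single state, Audibert, Munos and Szepesvári (2009) and Salomon and Audibert (2011) show that regret concentrates only at a polynomial rate. Fan and Glynn (2025) obtain exact tail exponents, and Panda and Agrawal (2026) study more general reward classes. The case $D=1$ of Theorem 1 with a logarithmic bonus is Proposition 4 of Fan and Glynn, for a quadratic index. Our lower bounds use their method of combining a Lai and Robbins (1985) change of measure with a law of large numbers for play counts.

In a tree, the returns seen by a state are produced by other learning states. We must therefore find the cheapest change of measure and prove that no time-varying deviation is cheaper. We know of no earlier determination of the rate for a general given MDP of depth two or more.

## 2. Model and Preliminaries

### 2.1. The Planning Framework

We unroll the MDP into a finite tree whose nodes alternate between states and actions. The root is a state with at least two actions. Playing an action $a$ produces a reward $\xi\in[0,1]$ and a successor state $U$, with joint law $P_a$. Every successor has positive probability, and every path contains at most $D$ actions. The *return* $G\in[0,D]$ from a node is the sum of the rewards collected from that node onward.

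A *policy from a node $v$* is a subtree rooted at $v$ that contains one action at each of its nonterminal states and all successors of each of its actions. Let $\Pi(v)$ be the finite set of these policies. For a node $w\in\pi$, let $V^\pi(w)$ be the expected return from $w$, and write $V^\pi=V^\pi(v)$. The best and worst values of $v$ are
$$
V^*(v)=\max_{\pi\in\Pi(v)}V^\pi,\qquad V_*(v)=\min_{\pi\in\Pi(v)}V^\pi .
$$

A *rival* of $\pi$ is an action $b\notin\pi$ available at a state $u\in\pi$. Its *level* is $y_b=V^\pi(u)$. We denote the set of rivals by $\mathcal B(\pi)$. Distinct rivals have disjoint subtrees.

The following assumptions are in force until Section 5.

**Assumption 1 (No Ties).** If $a\ne b$ are actions at the same state, then no policy from $a$ has the same value as a policy from $b$.

**Assumption 2 (Small Rewards Are Possible).** Every action $a$ satisfies $V_*(a)>0$ and $P_a(\xi\le\theta)>0$ for all $\theta>0$.

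For fixed transition probabilities, Assumption 1 excludes finitely many hyperplanes of mean rewards. Assumption 2 holds, for example, when intermediate rewards are zero and final rewards are nondegenerate Bernoulli variables.

### 2.2. The UCT Algorithm

Let $f:[1,\infty)\to[0,\infty)$ be nondecreasing, unbounded and slowly varying, meaning that $f(Ct)\sim f(t)$ for every $C>0$. Standard UCT has $f(t)=c\log t$. Let $f_k$ be the $k$-fold iterate of $f$, which is defined for large arguments, and let $f_0(t)=t$. Each $f_k$ with $k\ge1$ is slowly varying, and $f_{k+1}=o(f_k)$. For standard UCT, $f_k\sim c\log^{(k)}$ for $k\geq 1$.

A simulation runs from the root to a terminal state. At a state with $t$ previous visits, UCT plays an untried action if there is one. Otherwise, it maximizes the *index*
$$
\bar X_a(s_a)+\sqrt{f(t)/s_a}.
$$
Here $s_a$ is the number of previous plays of $a$, and $\bar X_v(s)$ is the average return over the first $s$ visits to a node $v$. Ties are broken in a fixed order.

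We give each action $a$ an independent i.i.d. sequence from $P_a$, whose $i$th element is used on the $i$th play. The $i$th visit to $v$ is then defined for every $i$, and depends only on the sequences in the subtree of $v$.

The statistics held just before a visit to $v$ prescribe a policy in $\Pi(v)$. Conditionally on the earlier visits, the visit is a fresh trajectory of that policy. For $\pi\in\Pi(v)$, let $N_\pi(s)$ be the number of the first $s$ visits to $v$ for which $\pi$ is prescribed. The Azuma–Hoeffding inequality gives
$$
\mathbb P\Big(\Big|\bar X_v(s)-\frac1s\sum_{\pi\in\Pi(v)}N_\pi(s)V^\pi\Big|>\delta\Big)\le 2e^{-2s\delta^2/D^2}. \tag{1}
$$
When no node is indicated, we mean the root. The bias after $n$ simulations is
$$
B_n=V^*-\mathbb E\bar X(n)=\frac1n\sum_{\pi\in\Pi}(V^*-V^\pi)\,\mathbb E N_\pi(n), \tag{2}
$$
so $nB_n$ is the expected regret.

## 3. Characterization of the Tail Probabilities

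### 3.1. Orders and Exponents

Call $y\in(0,D]$ *admissible* for an action $b$ if no policy from $b$ has value $y$. The level of a rival is always admissible. Write $\Pi(b,y)=\{\rho\in\Pi(b):V^\rho<y\}$.

**Definition 1 (Order).** For a policy $\pi$, and for an action $b$ with an admissible level $y$, define
$$
k(\pi)=\min_{b\in\mathcal B(\pi)}k(b,y_b),\qquad k(b,y)=1+\max_{\rho\in\Pi(b,y)}k(\rho),
$$
where $\min\emptyset=\infty$ and $\max\emptyset=0$.

The recursion terminates because the rivals of a policy from $b$ lie strictly below $b$. The exponents are built from a one-sided variance proxy. For $0<y<V_*(b)$, let
$$
\sigma_b^2(y)=\max_{\rho\in\Pi(b)}\ \sup_{\lambda>0}\ \frac{2}{\lambda^2}\log\mathbb E^\rho e^{\lambda(y-G)}, \tag{3}
$$
where $\mathbb E^\rho$ refers to one trajectory of $\rho$.

**Definition 2 (Exponent).** For finite orders, define
$$
\kappa(\pi)=\sum_{b\in\mathcal B(\pi):\ k(b,y_b)=k(\pi)}\kappa(b,y_b),
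$$
$$
\kappa(b,y)=\begin{cases}1/(2\sigma_b^2(y)),&k(b,y)=1,\\[2pt] \min\{\kappa(\rho):\rho\in\Pi(b,y),\ k(\rho)=k(b,y)-1\},&k(b,y)\ge2.\end{cases}
$$

**Lemma 1.**

(i) We have $k(\pi)=\infty$ if and only if $\pi$ is optimal, and $k(b,y)=\infty$ if and only if $V^*(b)<y$. Finite orders lie in $\{1,\dots,D\}$, and $k(b,y)=1$ if and only if $y<V_*(b)$.

(ii) The function $\sigma_b^2$ is continuous and nondecreasing, with values in $(0,D^2/4]$. Hence every exponent is at least $2/D^2$.

We can now state the main result. It is proved, together with Lemma 1, in Appendix A.

**Theorem 1.** Let $\pi$ be a suboptimal policy. Let $\gamma\in(0,1)$ and $g(n)/f(n)\to\infty$. Then
$$
\lim_{n\to\infty}\frac{\log\mathbb P(N_\pi(n)>x)}{f_{k(\pi)}(x)}=-\kappa(\pi)
$$
uniformly for $x\in[g(n),(1-\gamma)n]$.

**Example 1.** Let $0<q<p<1$ and $0<y<p$. At the root, action $b$ pays a Bernoulli$(y)$ reward and terminates. Action $a$ pays zero and leads to one of two equally likely states. Each of these states offers a Bernoulli$(p)$ and a Bernoulli$(q)$ final action.

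The policies from $a$ have values $p$, $(p+q)/2$ and $q$. Let $\kappa_0$ be the exponent of a Bernoulli$(p)$ action at level $q$. Standard UCT plays $b$ in most of its simulations with the following probability.

| Value of $b$ | Probability |
|---|---|
| $0<y<q$ | $n^{-c/(2\sigma_a^2(y))+o(1)}$ |
| $q<y<(p+q)/2$ | $(\log n)^{-2c\kappa_0+o(1)}$ |
| $(p+q)/2<y<p$ | $(\log n)^{-c\kappa_0+o(1)}$ |

Within each of the last two ranges, the exponent does not depend on the gap $p-y$. It counts the successor states at which the search must go wrong.

### 3.2. Key Ideas Behind Theorem 1

Say that an action is *hidden* below $y$ at time $t$ if its index, computed with $f(t)$, is at most $y$ for some number of plays. The two halves of Definition 1 correspond to two reductions.

First, heavy use of $\pi$ forces all its rivals to be hidden. The average at a state never exceeds the index of the action selected there. When all actions of $\pi$ have been played often, this inequality passes through the Bellman equation and bounds every rival's index by $y_b+o(1)$. The argument holds whichever policies were used earlier, and this is what rules out cheaper time-varying deviations. Rivals are independent, so their costs, measured as negative log-probabilities, add.

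Second, an action $b$ can be hidden using on the order of $f(t)$ plays. If all its policies are worth more than $y$, these plays must have atypical outcomes, at a cost proportional to $f(t)$. If some policy $\rho$ is worth less than $y$, it suffices that the search below $b$ uses $\rho$ heavily. This is the original problem on a smaller tree, with $f(t)$ in place of $t$.

For the matching lower bound, we follow the optimizers in the recursion to build one alternative MDP in which $\pi$ is optimal. The log-likelihood ratio that UCT accumulates there is at most about $\kappa(\pi)f_{k(\pi)}(n)$.

## 4. When UCT Converges Quickly

The results of this section are proved in Appendix B.

### 4.1. The Recommended Action

Let $a^*$ be the optimal root action, and let $y_2$ be the largest value of $V^*(a)$ among the other root actions. Put $k^\circ=k(a^*,y_2)$ and $\kappa^\circ=\kappa(a^*,y_2)$.

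A recommendation rule selects a root action $\hat a_n$ from the data of $n$ simulations. It is *consistent* if its error probability tends to zero under all laws on the tree that have a unique optimal root action.

**Theorem 2.** If $\hat a_n$ is the most played root action, then
$$
\log\mathbb P(\hat a_n\ne a^*)\sim-\kappa^\circ f_{k^\circ}(n). \tag{4}
$$
If $\hat a_n$ is the action with the highest average, then (4) holds when $k^\circ\ge2$, and $-\log\mathbb P(\hat a_n\ne a^*)=\Theta(f(n))$ when $k^\circ=1$. Every consistent rule satisfies
$$
\liminf_{n\to\infty}\frac{\log\mathbb P(\hat a_n\ne a^*)}{f_{k^\circ}(n)}\ge-\kappa^\circ .
$$

By Lemma 1, standard UCT with either of the two usual rules has a polynomially small error probability if and only if
$$
V_*(a^*)>V^*(a)\quad\text{for every root action }a\ne a^*. \tag{5}
$$
Under (5), evaluating the root actions with arbitrary fixed rollout policies would already identify $a^*$. When (5) fails, no consistent processing of UCT's data restores a polynomial rate.

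### 4.2. The Value Estimate

The bias also reflects mistakes below the root. Let $u$ be a state of the optimal policy, and let $a$ be a suboptimal action at $u$. For a state $w$ on the path from the root to $u$, including $u$ itself, let $p(w,u)$ be the probability that optimal play from $w$ reaches $u$.

**Definition 3 (Decoy).** The action $a$ is a *decoy* if
$$
V_*(b)<V^*(w)-p(w,u)\big(V^*(u)-V^*(a)\big) \tag{6}
$$
for every such $w$ and every action $b$ at $w$ that is not on the path from the root to $a$.

The right side of (6) is the value at $w$ of making the single mistake $a$. A decoy is thus a mistake that looks better than all its alternatives when those are followed up badly. Two backward recursions compute $V^*$ and $V_*$, so decoys can be found in time polynomial in the size of the tree.

Let $k^*$ be the largest order of a suboptimal policy. Let $\kappa^*$ be the smallest exponent among the policies of that order.

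**Theorem 3.** Let $f(t)=c\log t$.

(i) If there is no decoy, then $k^*=1$. In this case $B_n=O(\log n/n)$ if $c\kappa^*>1$, and $B_n=n^{-c\kappa^*+o(1)}$ otherwise.

(ii) If there is a decoy, then $k^*\ge2$ and
$$
B_n=\big(\log^{(k^*-1)}n\big)^{-c\kappa^*+o(1)}.
$$

In particular, for every $c>D^2/2$, the bias is $O(\log n/n)$ if and only if there is no decoy.

### 4.3. Random Trees

Consider a complete $K$-ary tree of depth $D$, with $K\ge2$, deterministic transitions and zero intermediate rewards. The final actions, which we call leaves, pay Bernoulli rewards. Their means are drawn independently from an atomless law on $(0,1)$ and then held fixed. Assumptions 1 and 2 hold almost surely.

**Proposition 1.** The order $k^*$ stochastically dominates $1+\mathrm{Binomial}(D-1,1-1/K)$. Condition (5) holds with probability exactly $K\big/\binom{K^D}{K^{D-1}}$.

For a binary tree of depth five, the latter probability is already below $4\times10^{-9}$.

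## 5. A Generalization

Without Assumption 2, an action may have a guaranteed return below which it cannot be hidden. Define this *floor* by $\phi=0$ at terminal states and
$$
\phi(a)=\operatorname*{ess\,inf}_{P_a}\big(\xi+\phi(U)\big),\qquad \phi(u)=\max_{a\text{ at }u}\phi(a).
$$
We strengthen Assumption 1 by also requiring that no policy from $a$ has value $\phi(b)$, for distinct actions $a,b$ at the same state. A level $y\in[0,D]$ is now admissible for $b$ if it differs from $\phi(b)$ and from all policy values of $b$. In Definition 1, we set $k(b,y)=0$ when $y<\phi(b)$, and leave the recursion otherwise unchanged.

**Theorem 4.** Assume only this no-ties condition. Let $f$ be nondecreasing and unbounded, with $f(t)=o(t)$ and $f(2t)=O(f(t))$. Let $\pi$ be suboptimal. If $k(\pi)\ge1$, then
$$
-\log\mathbb P(N_\pi(n)>x)=\Theta\big(f_{k(\pi)}(x)\big).
$$
If $k(\pi)=0$, then $\mathbb P(N_\pi(n)>x)\le e^{-\beta x}$ for some $\beta>0$. Both statements hold for large $n$, uniformly over the range of $x$ in Theorem 1.

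The proof is in Appendix C. The theorem covers deterministic rewards with random transitions. It also covers bonuses proportional to $t^{1/4}/s^{1/2}$, the form proposed by Shah, Xie and Xu (2022). For these, a policy of order $k\ge1$ has tail probability $\exp(-\Theta(x^{2^{-k}}))$.

**Remark 1 (Scope).** All our rates are asymptotic for a fixed MDP. We do not treat ties, or implementations that share statistics between different paths. We also do not treat two-player games, because Lemma 2 below uses the fact that every state maximizes.

## Appendix A. Proof of Theorem 1

Throughout, $\beta$, $\eta$ and $C$ denote positive constants that do not depend on $x$, $t$ or $n$. Put
$$
r_\pi=\kappa(\pi)f_{k(\pi)},\qquad r_{b,y}=\kappa(b,y)f_{k(b,y)},
$$
and set these functions to zero when the order is infinite. Since $f_{k+1}=o(f_k)$, Definitions 1 and 2 give
$$
r_\pi(x)\sim\sum_{b\in\mathcal B(\pi)}r_{b,y_b}(x),\qquad r_{b,y}(t)\sim\min_{\rho\in\Pi(b,y)}r_\rho(f(t)), \tag{7}
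$$
for $k(\pi)<\infty$ and $2\le k(b,y)<\infty$, respectively.

**Proof of Lemma 1.** (i) If every rival satisfies $V^*(b)<y_b$, then backward induction shows that $\pi$ is optimal. Conversely, an optimal policy is optimal from each of its nodes, since it reaches each with positive probability. Its rivals then satisfy $V^*(b)<y_b$ by Assumption 1. The claims about infinite orders follow by induction from the bottom of the tree.

Each use of the recursion adds one to a finite order and descends at least one action, so finite orders are at most $D$. All orders are at least one, so $k(b,y)=1$ exactly when $\Pi(b,y)$ is empty.

(ii) Monotonicity is clear. By Assumption 2, $G\le y/2$ with positive probability, so the expression in (3) is positive for large $\lambda$. Hoeffding's lemma gives
$$
\log\mathbb E^\rho e^{\lambda(y-G)}\le-\lambda(V_*(b)-y)+\lambda^2D^2/8.
$$
This proves the upper bound. It also shows that, locally uniformly in $y$, the supremum in (3) may be restricted to $\lambda\ge\lambda_0$ for some $\lambda_0>0$. Each remaining term is $(2/\lambda_0)$-Lipschitz in $y$, which proves continuity. ∎

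### A.1. Upper Bound

For a policy $\pi\in\Pi(v)$ and an action $b$, define the events
$$
\begin{aligned}
L_\pi(x,M)&=\{\exists m\ge1:\ N_\pi(m)\ge\max(x,Mf(m))\},\\
H_b(y,t)&=\{\exists s\ge1:\ \bar X_b(s)+\sqrt{f(t)/s}\le y\},\\
F_b(y,x)&=\{\exists s\ge x:\ \bar X_b(s)\le y\}.
\end{aligned}
$$
Returns are nonnegative, so for $y\le D+1$,
$$
H_b(y,t)\subset F_b\big(y,f(t)/(D+1)^2\big). \tag{8}
$$

**Lemma 2.** For every $\pi\in\Pi(v)$ and $\delta>0$, there are $M,\eta,\beta>0$ such that, for all large $x$,
$$
\mathbb P(L_\pi(x,M))\le e^{-\beta x}+\prod_{b\in\mathcal B(\pi)}\mathbb P\big(H_b(y_b+\delta,\eta x)\big).
$$

*Proof.* Let $p>0$ be the smallest probability with which a trajectory of $\pi$ visits a node of $\pi$. Set $\eta=p/4$, $\theta=\delta/(3D)$ and $M=1/(\eta\theta^2)$. Let $T_x$ be the event that both of the following hold.

1. For every $j\ge x-1$ such that $\pi$ is prescribed at least $j$ times, each node of $\pi$ is reached in at least $pj/2$ of the first $j$ such visits.
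2. For every action $a\in\pi$ and every $s\ge\eta x$, the first $s$ samples of $a$ estimate its mean reward within $\theta$, and its successor law within $\theta/D$ in $\ell_1$.

The visits that use $\pi$ are selected predictably. Their trajectories are therefore i.i.d., after extension by independent copies if there are only finitely many. Hoeffding's inequality and geometric summation give $\mathbb P(T_x^c)\le e^{-\beta x}$ for large $x$.

On $L_\pi(x,M)\cap T_x$, choose $m$ with $j=N_\pi(m)\ge\max(x,Mf(m))$. Consider the moment just before the $j$th visit that uses $\pi$. Each node of $\pi$ then has at most $m$ visits, and at least $p(j-1)/2\ge\eta j\ge\eta x$ visits. At each state of $\pi$, the prescribed action therefore has bonus at most $\sqrt{f(m)/(\eta j)}\le\theta$. This action has been tried before, so all actions at the state have been tried, and it has the largest index.

Write $\bar X_w$ for the averages at this moment. Let $u\in\pi$ be a state with prescribed action $a$, and let $I_u$ be the index of $a$. The average $\bar X_u$ is a convex combination of the averages of the actions at $u$, each of which is at most $I_u$. Hence
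$$
\bar X_u\le I_u\le\bar X_a+\theta .
$$
The average $\bar X_a$ is the empirical mean reward of $a$ plus the empirically weighted average of its successors' averages. Property 2 gives
$$
\bar X_a\le\mathbb E_{P_a}\xi+\sum_{u'}P_a(U=u')\bar X_{u'}+2\theta .
$$
Backward induction now yields $I_u\le V^\pi(u)+3D\theta=V^\pi(u)+\delta$.

Every rival $b$ thus has index at most $y_b+\delta$ at a moment when its parent has at least $\eta x$ visits. So $H_b(y_b+\delta,\eta x)$ occurs for every rival. These events depend on disjoint subtrees and are independent. ∎

**Lemma 3.** Suppose that $y\in[0,D]$ is not the value of a policy from $b$. There are $\delta\in(0,1)$ and $\eta,\beta>0$ such that, for every $M$ and all large $x$,
$$
\mathbb P(F_b(y+\delta,x))\le e^{-\beta x}+\sum_{\rho\in\Pi(b,y)}\mathbb P(L_\rho(\eta x,M)).
$$

*Proof.* Choose $\delta$ so that no policy from $b$ has value in $[y,y+3\delta]$. By (1), outside an event of probability at most $e^{-\beta x}$, every $s\ge x$ with $\bar X_b(s)\le y+\delta$ satisfies
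$$
\frac1s\sum_\rho N_\rho(s)V^\rho\le y+2\delta .
$$
Let $q$ be the fraction of these $s$ visits that use a policy in $\Pi(b,y)$. Then $(1-q)(y+3\delta)\le y+2\delta$, so $q\ge\delta/(D+3)$. Some $\rho\in\Pi(b,y)$ therefore has $N_\rho(s)\ge\eta s$, where $\eta=\delta/((D+3)|\Pi(b)|)$. Since $f(s)=o(s)$, we have $\eta s\ge Mf(s)$ for all $s\ge x$ once $x$ is large. ∎

**Lemma 4.** Let $\epsilon\in(0,1)$.

(a) For every policy $\pi$, there is $M$ such that $\mathbb P(L_\pi(x,M))\le e^{-(1-\epsilon)r_\pi(x)}$ for all large $x$.

(b) For every action $b$ and admissible $y$, there is $\delta>0$ such that $\mathbb P(H_b(y+\delta,t))\le e^{-(1-\epsilon)r_{b,y}(t)}$ for all large $t$.

*Proof.* Both claims are trivial for infinite orders. We proceed from the bottom of the tree, for all $\epsilon$ simultaneously, proving (a) before (b) at each node.

For (a), apply (b) with $\epsilon/2$ to each rival, and take the smallest resulting $\delta$. Lemma 2 gives
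$$
\mathbb P(L_\pi(x,M))\le e^{-\beta x}+\exp\Big(-(1-\epsilon/2)\sum_b r_{b,y_b}(\eta x)\Big).
$$
The claim follows from (7), slow variation and $r_\pi(x)=o(x)$.

For (b) with $k(b,y)\ge2$, apply (a) with $\epsilon/2$ to each $\rho\in\Pi(b,y)$, and take the largest resulting $M$. By (8) and Lemma 3,
$$
\mathbb P(H_b(y+\delta,t))\le e^{-\beta f(t)}+\sum_{\rho\in\Pi(b,y)}e^{-(1-\epsilon/2)r_\rho(\eta f(t))}. \tag{9}
$$
The claim follows from (7), slow variation and $r_{b,y}(t)=o(f(t))$.

For (b) with $k(b,y)=1$, take $\delta$ with $y+2\delta<V_*(b)$, and put $\sigma^2=\sigma_b^2(y+2\delta)$. By (3), the return $X$ of any visit to $b$ satisfies
$$
\mathbb E\big[e^{\lambda(y+2\delta-X)}\mid\text{earlier visits}\big]\le e^{\lambda^2\sigma^2/2}\qquad(\lambda>0).
$$
A Chernoff bound and a union bound give
$$
\mathbb P(H_b(y+\delta,t))\le\sum_{s\ge1}\exp\Big(-\frac{s\big(\delta+\sqrt{f(t)/s}\big)^2}{2\sigma^2}\Big)\le e^{-f(t)/(2\sigma^2)}\sum_{s\ge1}e^{-s\delta^2/(2\sigma^2)}.
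$$
The last series converges. By continuity of $\sigma_b^2$, a sufficiently small $\delta$ proves the claim. ∎

For large $n$ and all $x\ge g(n)$, we have $x\ge Mf(n)$, and so $\{N_\pi(n)>x\}\subset L_\pi(x,M)$. Lemma 4(a) gives the upper bound in Theorem 1.

### A.2. Lower Bound

An *alternative* $Q$ replaces each $P_a$ by a law $Q_a$ with a bounded density with respect to $P_a$. It need not satisfy Assumptions 1 and 2, and it may give some successors probability zero. We write $\mathbb Q$ and $V_Q$ for its probabilities and values.

Let $Z_v(s)$ be the sum of $\log(dQ_a/dP_a)$ over all samples used in the first $s$ visits to $v$. Every event $E$ determined by the first $m$ simulations satisfies
$$
\mathbb P(E)\ge\mathbb E_Q\big[e^{-Z(m)}\mathbf 1_E\big]. \tag{10}
$$

The next lemma applies a known pathwise argument for bandits at each state; compare Cowan and Katehakis (2020) and Lemma 3 of Fan and Glynn (2025).

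**Lemma 5.** Under any $Q$, almost surely, $\bar X_v(s)\to V_Q^*(v)$ for every node $v$. Let $n_b(t)$ be the number of plays of $b$ in the first $t$ visits to its parent $u$. Then $n_b(t)\to\infty$. If $\Delta=V_Q^*(u)-V_Q^*(b)>0$, then also $\limsup_t n_b(t)/f(t)\le\Delta^{-2}$.

*Proof.* We proceed from the bottom of the tree. At an action, convergence follows from the strong law and convergence at its successors.

At a state $u$, let $a$ be an optimal action and fix $\theta\in(0,\Delta/2)$. Since $\bar X_a(s)\to V_Q^*(u)$ and $f(t)\to\infty$, for all large $t$ we have
$$
\inf_{s\ge1}\big[\bar X_a(s)+\sqrt{f(t)/s}\big]\ge V_Q^*(u)-\theta .
$$
Also, $\bar X_b(s)\le V_Q^*(b)+\theta$ for large $s$. With finitely many exceptions, a play of $b$ therefore requires a bonus of at least $\Delta-2\theta$. Thus $n_b(t)\le f(t)/(\Delta-2\theta)^2+O(1)$, and we let $\theta\downarrow0$. Suboptimal actions receive $o(t)$ plays, so $\bar X_u(t)\to V_Q^*(u)$.

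Finally, if the count of some action stopped at $s$, its index would eventually exceed that of every action with more than $4s$ plays. No action could then be played infinitely often, which is impossible. ∎

**Lemma 6.** Let $\epsilon>0$.

(a) For every $\pi\in\Pi(v)$, there is an alternative on the subtree of $v$ that agrees with $P$ on the actions of $\pi$ and makes $\pi$ the unique optimal policy. Under it, almost surely, $Z_v(s)\le(1+\epsilon)r_\pi(s)$ for all large $s$.

(b) For every action $b$ and admissible $y$, there are an alternative on the subtree of $b$ with $z=V_Q^*(b)<y$, and a constant $C>(y-z)^{-2}$, such that $\mathbb Q$-almost surely
$$
\max_{0\le s\le Cf(t)}Z_b(s)\le(1+\epsilon)r_{b,y}(t)\quad\text{for all large }t.
$$

*Proof.* For infinite orders, take $Q=P$ and use Lemma 1. Otherwise, we use the same induction as in Lemma 4.

*Part (a).* On the subtree of each rival $b$, use the alternative from (b) with level $y_b$ and accuracy $\epsilon/2$. Keep the laws of the actions of $\pi$. All rivals now have $V_Q^*(b)<y_b$. By backward induction, $\pi$ is uniquely optimal and $V_Q^*=V^\pi$ on $\pi$.

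By Lemma 5, for large $s$ each rival is played at most $C_bf(s)$ times during the first $s$ visits to $v$, where $C_b$ is its constant from (b). Only the rivals' subtrees contribute to $Z_v$. Hence $Z_v(s)\le(1+\epsilon/2)\sum_b r_{b,y_b}(s)$ for large $s$, and (7) proves the claim.

*Part (b), order at least two.* Choose $\rho$ attaining the minimum in Definition 2, and use its alternative from (a) with accuracy $\epsilon/2$. Then $z=V^\rho<y$. For any fixed $C$, almost surely,
$$
\max_{s\le Cf(t)}Z_b(s)\le O(1)+(1+\epsilon/2)r_\rho(Cf(t))\sim(1+\epsilon/2)r_{b,y}(t).
$$

*Part (b), order one.* Choose $\rho\in\Pi(b)$ and $\lambda>0$ such that
$$
\tau^2:=\frac2{\lambda^2}\log\mathbb E^\rho e^{\lambda(y-G)}>\frac{\sigma_b^2(y)}{1+\epsilon}.
$$
For $w\in\rho$, let $\psi(w)$ be the expectation of $e^{-\lambda G}$ when $\rho$ is followed from $w$. On each action $a\in\rho$, set
$$
\frac{dQ_a}{dP_a}(\xi,U)=\frac{e^{-\lambda\xi}\psi(U)}{\psi(a)} .
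$$
These are probability densities. Along a trajectory of $\rho$, their product telescopes to $e^{-\lambda G}/\psi(b)$. With $z=V_Q^\rho(b)$, the relative entropy of one trajectory is therefore
$$
J=-\lambda z-\log\psi(b)=\lambda(y-z)-\frac{\lambda^2\tau^2}{2}\le\frac{(y-z)^2}{2\tau^2}. \tag{11}
$$
Since $J\ge0$, this also shows that $z<y$.

The tilted laws are equivalent to the original ones, so $V_Q^\rho(a)>0$ for every action $a\in\rho$. Choose $\theta>0$ with $D\theta$ smaller than all these values. For every action $a$ in the subtree of a rival of $\rho$, set $Q_a=P_a(\,\cdot\mid\xi\le\theta)$, as Assumption 2 permits. Then $\rho$ is uniquely optimal and $V_Q^*(b)=z$.

By Lemma 5, actions outside $\rho$ are played $o(s)$ times in the first $s$ visits to $b$. Their log-densities are bounded above, so they contribute at most $o(s)$ to $Z_b(s)$. Each action $a\in\rho$ is played $(q_a+o(1))s$ times, where $q_a$ is the probability that $\rho$ reaches $a$ under $Q$. The strong law and the chain rule for relative entropy give
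$$
\limsup_{s\to\infty}Z_b(s)/s\le\sum_{a\in\rho}q_a\,\mathrm{KL}(Q_a\|P_a)=J.
$$
Thus $\max_{s\le Cf(t)}Z_b(s)\le(CJ+o(1))f(t)$. By (11) and the choice of $\tau$, any $C$ slightly above $(y-z)^{-2}$ satisfies $CJ<(1+\epsilon)\kappa(b,y)$. ∎

To complete the proof of Theorem 1, take the alternative of Lemma 6(a) at the root. By (10), any events $E_m$ that are determined by $m$ simulations and have $\mathbb Q(E_m)\to1$ satisfy
$$
\mathbb P(E_m)\ge\tfrac12e^{-(1+\epsilon)r_\pi(m)}\quad\text{for all large }m. \tag{12}
$$
Under $Q$, the policy $\pi$ is uniquely optimal. Lemma 5 and (1) therefore imply that $N_\pi(m)/m\to1$ in $\mathbb Q$-probability, so we may take $E_m=\{N_\pi(m)>(1-\gamma)m\}$.

For $x\le(1-\gamma)n$, put $m=\lceil x/(1-\gamma)\rceil\le n$. Then $E_m\subset\{N_\pi(n)>x\}$, and $r_\pi(m)\sim r_\pi(x)$ as $x\to\infty$. Since $x\ge g(n)\to\infty$ and $\epsilon$ is arbitrary, (12) gives the uniform lower bound. ∎

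## Appendix B. Proofs for Section 4

**Proof of Theorem 2.** Let $\pi_2$ play the second-best root action and continue optimally. Its only rival of finite order is $a^*$, so $r_{\pi_2}=r_{a^*,y_2}$. Under its alternative from Lemma 6(a), a consistent rule has $\mathbb Q(\hat a_n\ne a^*)\to1$. The lower bound follows from (12). Both of the usual rules are consistent by Lemma 5.

If the most played action is wrong, then some policy $\pi$ with a wrong first action has $N_\pi(n)\ge n/|\Pi|^2$. For this policy, $a^*$ is a rival at a level $y\le y_2$. By Definitions 1 and 2 and Lemma 1(ii), lowering the level cannot increase the order. If the order is unchanged, it cannot decrease the exponent. Hence $r_\pi\ge(1-o(1))r_{a^*,y_2}$, and Theorem 1 with a union bound gives (4).

Now consider the highest-average rule, and let $A$ be the number of root actions. For large $n$, the most played action had at least $n/(2A)$ plays just before its last play, so its index was at most $D+1$. Every other index was then at most $D+1$ as well. Each root action therefore has at least
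$$
x_n=f(n/(2A))/(D+1)^2
$$
plays. Take $\delta$ from Lemma 3 for $(a^*,y_2)$. By (1), outside an event of probability $e^{-\beta f(n)}$, all suboptimal root actions have averages at most $y_2+\delta$. An error then implies $F_{a^*}(y_2+\delta,x_n)$.

Lemmas 3 and 4(a) now bound the error probability by the right side of (9), with $(b,y,t)=(a^*,y_2,n)$ and adjusted constants $\beta,\eta$. This gives (4) if $k^\circ\ge2$. If $k^\circ=1$, the sum in (9) is empty and the bound is $e^{-\beta f(n)}$. ∎

**Proof of Theorem 3.** We first show that $k^*\ge2$ exactly when there is a decoy. By Lemma 1, $k(\pi)\ge2$ if and only if
$$
V_*(b)<y_b\quad\text{for all }b\in\mathcal B(\pi). \tag{13}
$$
For $u$ and $a$ as in Definition 3, let $\pi_a$ play $a$ at $u$ and play optimally elsewhere. At states on the path to $u$, condition (13) for $\pi_a$ is (6). At its other states, (13) holds automatically. Thus $a$ is a decoy if and only if $k(\pi_a)\ge2$.

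Conversely, let a suboptimal policy $\pi$ satisfy (13). Let $u$ be a state nearest the root at which it takes a suboptimal action $a$. On the path to $u$, the policies $\pi$ and $\pi_a$ take the same actions, and $V^{\pi_a}\ge V^\pi$ there. So $\pi_a$ also satisfies (13), and $a$ is a decoy.

For the lower bounds on $B_n$, use (2) and $\mathbb EN_\pi(n)\ge(n/2)\,\mathbb P(N_\pi(n)>n/2)$. Apply Theorem 1 to a policy of order $k^*$ and exponent $\kappa^*$.

If $k^*=1$, Lemma 4(a) gives, for every suboptimal $\pi$ and every $\epsilon\in(0,1)$,
$$
\mathbb EN_\pi(n)=\int_0^n\mathbb P(N_\pi(n)>x)\,dx\le O(\log n)+\int_1^nx^{-(1-\epsilon)c\kappa^*}dx .
$$
Taking $\epsilon$ small proves the upper bounds in (i).

If $k^*\ge2$, use $\mathbb EN_\pi(n)\le\sqrt n+n\,\mathbb P(N_\pi(n)>\sqrt n)$ and Theorem 1. Since $\log^{(k^*)}\sqrt n\sim\log^{(k^*)}n$, this proves (ii). The last assertion follows from $\kappa^*\ge2/D^2$. ∎

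**Proof of Proposition 1.** Let $u_1,\dots,u_D$ be the states on the path to the best leaf, indexed by height. Let $S_h$ be the set of the other leaves below $u_h$, and let $m_h$ be their largest mean. Let $\rho_h$ be the policy from $u_h$ that leads to the leaf with mean $m_h$. Let $W_h$ be the number of distinct values among $m_1\le\dots\le m_h$.

We show by induction that $k(\rho_h)\ge W_h$. The policy $\rho_h$ leaves the optimal path at $u_j$, where $j$ is the least index with $m_j=m_h$. Its only rival of finite order is the optimal action $b$ at $u_j$, so $k(\rho_h)=k(b,m_h)$. If $j=1$, this equals $1=W_h$. If $j>1$, then $b$ followed by $\rho_{j-1}$ has value $m_{j-1}<m_h$. Hence $k(b,m_h)\ge1+W_{j-1}=W_h$. In particular, $k^*\ge W_D$.

Given the location of the best leaf, the other leaves are in uniformly random order. The event $\{m_h>m_{h-1}\}$ has probability
$$
\frac{K^h-K^{h-1}}{K^h-1}\ge1-\frac1K .
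$$
It is independent of the relative order within $S_{h-1}$, which determines the corresponding events at smaller heights. This proves the first claim.

Condition (5) holds exactly when the best $K^{D-1}$ leaves are those below a single root action. This accounts for $K$ of the $\binom{K^D}{K^{D-1}}$ equally likely sets. ∎

## Appendix C. Proof of Theorem 4

Lemmas 2, 3 and 5 do not use Assumption 2. They require only that $f$ be nondecreasing, unbounded and $o(t)$. Since $\phi\le V^*$, the description of infinite orders in Lemma 1 remains valid. The assumptions on $f$ give $f_k(Cx)=\Theta(f_k(x))$ and $f_{k+1}=o(f_k)$. We need one further fact.

**Lemma 7.** For every node $v$ and $\theta>0$, there is a deterministic constant $C$ such that, almost surely,
$$
s\bar X_v(s)\ge s(\phi(v)-\theta)-C\quad\text{for all }s.
$$
Consequently, once $f(t)\ge C^2$, the index of an action $v$ is at least $\phi(v)-\theta$ for every number of plays.

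*Proof.* The consequence follows from $C/s\le C/\sqrt s$. We prove the inequality from the bottom of the tree. At an action $a$, it follows by summing the inequalities for its successors and using $\xi+\phi(U)\ge\phi(a)$.

At a state $u$, consider an action attaining $\phi(u)$. After a deterministic number $t_0$ of visits to $u$, all actions have been tried and this action's index is at least $\phi(u)-\theta$. The same bound then holds for every selected index.

Suppose that $b$ is played $s_b$ times in the first $t$ visits. Either $s_b\le t_0$, or the index at its last play shows that its total return is at least
$$
(s_b-1)(\phi(u)-\theta)-\sqrt{tf(t)}.
$$
Summing over $b$ gives $t\bar X_u(t)\ge t(\phi(u)-\theta)-o(t)$, with a deterministic remainder. Since $\theta$ is arbitrary, the claim follows. ∎

*Upper bound.* We repeat the induction of Lemma 4 with the following claims for finite orders: for suitable $M,\delta,\beta>0$ and all large $x,t$,
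$$
\mathbb P(L_\pi(x,M))\le e^{-\beta f_{k(\pi)}(x)},\qquad \mathbb P(H_b(y+\delta,t))\le e^{-\beta f_{k(b,y)}(t)}.
$$
The first claim follows from Lemma 2 and the second claim for a rival of smallest order.

If $k(b,y)=0$, Lemma 7 shows that $H_b(y+\delta,t)$ has probability zero for small $\delta$ and large $t$. If $k(b,y)\ge1$, every $\rho\in\Pi(b,y)$ has $k(\rho)\le k(b,y)-1$. The second claim then follows from (8), Lemma 3 and the first claim for these policies.

*Lower bound.* We repeat the induction of Lemma 6 for orders at least one, replacing each bound $(1+\epsilon)r$ by a constant multiple of the corresponding $f_k$. A policy of order at least one has no rival of order zero. Part (a), and part (b) for orders at least two, are therefore unchanged, with $f_k(Cx)=O(f_k(x))$ in place of slow variation.

It remains to treat $k(b,y)=1$, in which case $y>\phi(b)$. Choose $\theta>0$ with $\phi(b)+D\theta<y$. For every action $a$ in the subtree of $b$, set
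$$
Q_a=P_a\big(\,\cdot\mid\xi+\phi(U)\le\phi(a)+\theta\big).
$$
Backward induction gives $V_Q^*(b)\le\phi(b)+D\theta<y$. The densities are bounded, so $Z_b(s)$ is at most a constant multiple of $s$. Hence $\max_{s\le Cf(t)}Z_b(s)=O(f(t))$ for every fixed $C$, as required.

These bounds pass to $\mathbb P(N_\pi(n)>x)$ exactly as at the ends of Sections A.1 and A.2. ∎
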